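# Sharp Generalization Bounds for Preconditioned Neural Operators Solving Convolution-type Integral Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators trained with a preconditioned loss can serve as the correction step of iterative solvers for convolution-type integral equations. For a two-layer ReLU operator trained on $N$ right-hand sides of dimension $n$, Chan and Li proved a generalization bound whose sampling term is of order at least $n^2/\sqrt N$. Under the same hypotheses, we reduce this term to $n\min\{n,\log(e+N/n)\}/N$ and remove its dependence on the preconditioner. We also prove a lower bound of the same order. For Toeplitz matrices with a fixed bounded generating function, and for both preconditioners of Chan and Li, this determines the worst-case generalization error up to a constant factor, for all sample sizes, confidence levels and optimization errors.

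## 1. Introduction

Discretizing a convolution-type integral equation with a smooth kernel gives a large, ill-conditioned linear system $A\mathbf x=\mathbf y$. The small eigenvalues of $A$ belong to oscillatory eigenvectors, which neither relaxation nor coarse-grid correction reduces efficiently.

Following the hybrid solvers of [13], Chan and Li [4] treat these components with a neural operator $\mathcal N_\theta\approx A^{-1}$, trained with a loss weighted by a matrix $P$. Their main estimate [4, Theorem 4.2] concerns two-layer ReLU operators with weight bound $C$. In the notation of Section 2, it states that a $\delta$-minimizer $\theta^*$ of the training loss satisfies, with probability at least $1-\epsilon$,

$$
\operatorname{err}(\theta^*)\le \|AP^{-2}\|_2\left(\frac{108nC^2\|P\|_F^2}{\sqrt N}+9C^2\|P\|_2^2\sqrt{\frac{2\log(2/\epsilon)}{N}}+\delta\right). \tag{1.1}
$$

For the convolution matrices in question, this bound needs $N$ of order $n^4$ to be nontrivial.

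General results in learning theory already improve on (1.1). Applying the optimistic bound of Srebro, Sridharan and Tewari [11, Theorem 1] to each output coordinate gives a sampling term of order $n(\log^3N+\log(1/\epsilon))/N$. Lee's chaining estimate [8, Lemma 2.6] controls the underlying Rademacher process with $\log N\log n$ in place of $\log^3N$. The multi-output bounds of [10] also carry polylogarithmic factors. For related work on spectrally bounded networks, see [7, 12].

Adding up bounds for separate coordinates cannot give the right order. If the right-hand sides are uniform on the standard basis and $N\le\frac12n\log n$, some basis vector is typically absent from the sample. A single output coordinate can then have zero training error and mean squared error of order $C^2/n$, and the sum of $n$ such bounds is trivial.

In this work we treat the outputs jointly. The contributions are as follows.

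1. Under the hypotheses of (1.1), we prove a bound with sampling term
$$C^2\|A\|_2\,\frac{n\min\{n,\log(e+N/n)\}+\log(1/\epsilon)}{N}.$$
In particular, $O(n)$ samples give any fixed accuracy relative to $C^2\|A\|_2$.
2. We prove a lower bound of the same form for every symmetric positive definite $A$, with the mean eigenvalue in place of $\|A\|_2$. Thus the logarithm is necessary, and so is its saturation at $n$.
3. We obtain the stability condition for the hybrid iteration of [4] from a number of samples linear in $n$.

## 2. Preliminaries

Throughout, $K$ denotes an absolute positive constant that may change from line to line.

### 2.1. Coefficient matrices

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite. Write $\|\mathbf v\|_A^2=\mathbf v^\top A\mathbf v$ and $\bar a=\operatorname{tr}(A)/n$. Our upper and lower bounds differ by the ratio $\|A\|_2/\bar a$.

If $A$ is Toeplitz with a bounded generating function $f$ and diagonal entry $a_0$, this ratio is at most $\|f\|_\infty/a_0$ for every $n$. The Tikhonov matrices of [4] are $\alpha I$ plus a convolution with nonnegative weights of sum at most one. If $k_0$ is the central weight, the ratio is at most $1/k_0$, for every $n$ and $\alpha$.

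### 2.2. Neural operators and their training

As in [4], we consider
$$
\mathcal N_\theta(\mathbf y)=c_1\operatorname{ReLU}(W_1\mathbf y)+c_2\operatorname{ReLU}(W_2\mathbf y),\qquad |c_j|\le C,\quad W_j\in\mathbb R^{n\times n},\quad\|W_j\|_2\le1,
$$
where $C\ge\|A^{-1}\|_2$. Set $f_\theta(\mathbf y)=\mathcal N_\theta(\mathbf y)-A^{-1}\mathbf y$, so that $\|f_\theta(\mathbf y)\|_2\le3C$ on the unit sphere.

Let $\mathbf y_1,\dots,\mathbf y_N$ be independent samples from a distribution $\mu$ on the unit sphere. We write $\mu g$ and $\mu_Ng$ for the expectation and the sample mean of a function $g$. For an invertible matrix $P$, the training loss and the generalization error are
$$
\mathcal L^N_{\rm emp}(\theta)=\mu_N\|Pf_\theta\|_2^2,\qquad \operatorname{err}(\theta)=\mu\|f_\theta\|_A^2 .
$$
Since $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$, every linear map of norm at most $C$ is a network, including $A^{-1}$. The minimum of the training loss is therefore zero, and a *$\delta$-minimizer* is any $\theta$ with $\mathcal L^N_{\rm emp}(\theta)\le\delta$.

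Let $\kappa=\|A^{1/2}P^{-1}\|_2^2$, the smallest number with $A\preceq\kappa P^\top P$. Then
$$
\kappa\le\|A\|_2\|P^{-1}\|_2^2,\qquad \|A\|_2\le\kappa\|P\|_2^2,\qquad n\bar a\le\kappa\|P\|_F^2. \tag{2.1}
$$
For symmetric $P$, as in [4], $\kappa$ is the spectral radius of $AP^{-2}$, so $\kappa\le\|AP^{-2}\|_2$.

### 2.3. Preconditioners

The matrices $P$ in [4] are designed to be small where $A$ is large. We need only a weak form of this property.

**Definition 2.1.** The matrix $P$ is *reversing* if some unit vector $\mathbf v$ satisfies $\|P\mathbf v\|_2=1/\|P^{-1}\|_2$ and $\mathbf v^\top A\mathbf v\ge\bar a$.

Both choices proposed in [4] are reversing.

- For $P=aI-A$ with $a>\|A\|_2$, take a top eigenvector of $A$. The same vector works for $P=I$ and $P=A^{-1}$.
- Let $P^{-1}$ be the optimal circulant preconditioner [5]. It is real and symmetric, with eigenvalue $\mathbf u^*A\mathbf u$ at each unit Fourier vector $\mathbf u$. The largest of these eigenvalues is at least $\bar a$. The real and imaginary parts of the corresponding $\mathbf u$ lie in the top eigenspace of $P^{-1}$, and one of them has Rayleigh quotient at least $\bar a$ with respect to $A$.

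## 3. Analysis of the training strategy

We first give the upper bound, then the matching lower bound, and finally the consequence for the hybrid iteration.

### 3.1. Generalization error of neural operators

**Theorem 3.1.** Let $C\ge\|A^{-1}\|_2$ and $0<\epsilon\le1/2$, and let $\mu$ be any distribution on the unit sphere. With probability at least $1-\epsilon$, for all $\delta\ge0$, every $\delta$-minimizer $\theta^*$ satisfies both
$$
\operatorname{err}(\theta^*)\le K\|A\|_2\left(\|P^{-1}\|_2^2\,\delta+C^2\,\frac{n\log(e+N/n)+\log(1/\epsilon)}{N}\right) \tag{3.1}
$$
and
$$
\sqrt{\operatorname{err}(\theta^*)}\le\sqrt{\kappa\delta}+KC\sqrt{\|A\|_2\,\frac{n^2+\log(1/\epsilon)}{N}} . \tag{3.2}
$$

The proof is in Appendix B.1. The main work lies in (3.1), while (3.2) follows from a standard parametric chaining argument.

Since $\operatorname{err}\le9C^2\|A\|_2$, inequality (3.2) gives
$$\operatorname{err}(\theta^*)\le\kappa\delta+KC^2\|A\|_2\,\frac{n+\sqrt{\log(1/\epsilon)}}{\sqrt N}.$$
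By (2.1), Theorem 3.1 therefore implies (1.1) up to an absolute factor in the sampling terms. Also by (2.1), the first term of (1.1) is at least $108C^2\bar a\,n^2/\sqrt N$, whichever symmetric $P$ is used.

### 3.2. Sharpness of the estimate

Let $\mathcal E$ be the best possible bound in a statement of this type. Precisely, $\mathcal E$ is the infimum of all $t$ such that, for every $\mu$, with probability at least $1-\epsilon$ all $\delta$-minimizers have error at most $t$. Put
$$
L=\min\{n,\log(e+N/n)\},\qquad R=\min\left\{C^2,\ \|P^{-1}\|_2^2\,\delta+C^2\,\frac{nL+\log(1/\epsilon)}{N}\right\}.
$$

**Theorem 3.2.** Let $n\ge2$, $N\ge1$, $0<\epsilon\le1/2$ and $C\ge2\|A^{-1}\|_2$. Suppose that $P$ is reversing or that $\delta=0$. Then
$$
K^{-1}\,\bar a\,R\ \le\ \mathcal E\ \le\ K\,\|A\|_2\,R .
$$

The proof is in Appendix B.2. For example, let $\|A\|_2/\bar a$ be bounded, $\delta=0$ and $\epsilon$ fixed. For small $\eta$, the number of samples necessary and sufficient to guarantee error at most $\eta C^2\|A\|_2$ is of order
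$$
\frac n\eta\min\Big\{n,\log\frac1\eta\Big\}.
$$
The bound (1.1) requires at least order $n^4/\eta^2$.

### 3.3. Stability of the hybrid iteration

The solver of [4] applies $\mathcal N_{\theta^*}$ to the normalized residual $\mathbf r$. Its convergence analysis [4, Theorem 4.3] assumes a correcting condition and the stability condition
$$
\|\mathcal N_{\theta^*}(\mathbf r)-A^{-1}\mathbf r\|_A^2\le\delta_3\|A^{-1}\mathbf r\|_A^2. \tag{3.3}
$$
The next result is a quantitative form of [4, Corollary 4.4].

**Corollary 3.3.** In the setting of Theorem 3.1, let $0<\delta_3\le1$ and $\chi=C^2\|A\|_2^2/(\delta_3\epsilon)$. Suppose that
$$N\ge Kn\chi\log(e+\chi),\qquad \delta\le\frac{\delta_3\epsilon}{K\|A\|_2^2\|P^{-1}\|_2^2}.$$
If $\theta^*$ is a $\delta$-minimizer and $\mathbf r\sim\mu$ is independent of the training, then (3.3) holds with probability at least $1-\epsilon$.

The proof is in Appendix B.3.

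## 4. Conclusion and future works

We have determined the worst-case generalization error of the two-layer operators of [4] up to a constant multiple of $\|A\|_2/\bar a$. For the convolution matrices of Section 2.1, this ratio is bounded independently of the problem size.

The lower bound concerns the worst distribution and the worst minimizer, so a particular sampling scheme or optimizer may do better. We have not determined the optimal dependence on $\delta>0$ when $P$ is not reversing. The correcting condition and the Fourier neural operators used in the experiments of [4] also remain to be analyzed.

## Appendix A. Compression and generalization error

We describe the losses of a network on $M$ points by a random message of expected length $O(n\log(e+M/n))$. Each neuron is expanded in terms of the sample points. Recording which term belongs to which neuron would cost an extra $\log n$ per term, so we record only a short hash of the neuron's index.

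Several ingredients are known. The expansion is a multiscale form of the perceptron argument [9], which was used for covering numbers in [14]. The random scaling follows precision sampling [1], and the hashing follows CountSketch [6]. Randomized descriptions of networks appear in [7], and the passage from a message to a risk bound is in the spirit of [3].

**Lemma A.1.** Let $\|\mathbf y_i\|_2\le1$ and $|\mathbf w^\top\mathbf y_i|\le1$ for $i\le M$. There are vectors $\Delta_t$, $t\ge1$, each equal to $2^{-t}$ times a sum of $m_t$ terms of the form $\pm\mathbf y_i$, such that
$$
\max_i\Big|\Big(\mathbf w-\sum_{t'\le t}\Delta_{t'}\Big)^{\!\top}\mathbf y_i\Big|\le2^{-t}\quad(t\ge0),\qquad \sum_t4^{-t}m_t\le\|\mathbf w\|_2^2,\qquad\sum_t\|\Delta_t\|_2^2\le3\|\mathbf w\|_2^2 .
$$

*Proof.* Start with the residual $\mathbf r=\mathbf w$. In stage $t$, while some $i$ has $|\mathbf r^\top\mathbf y_i|>2^{-t}$, subtract $2^{-t}\operatorname{sign}(\mathbf r^\top\mathbf y_i)\mathbf y_i$ from $\mathbf r$. Each such step lowers $\|\mathbf r\|_2^2$ by at least $4^{-t}$, so the stage terminates. Let $\Delta_t$ be the sum of the vectors subtracted in stage $t$. The first two claims follow.

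The first claim gives $|\Delta_t^\top\mathbf y_i|\le3\cdot2^{-t}$. Expanding one factor in $\Delta_t^\top\Delta_t$ then gives $\|\Delta_t\|_2^2\le3\cdot4^{-t}m_t$, which proves the third. ∎

Let $|\cdot|$ denote the maximum norm on $\mathbb R^3$. Fix a positively homogeneous function $\Phi:\mathbb R^3\to[0,\infty)$ that is $1$-Lipschitz in this norm. Let $\mathcal V$ be the set of triples of $n\times n$ matrices of spectral norm at most one. For $V\in\mathcal V$, let $V_k\in\mathbb R^{3\times n}$ consist of the $k$th rows of the three matrices. On the unit ball,
$$
\ell_V(\mathbf y):=\sum_{k=1}^n\Phi(V_k\mathbf y)^2\le\sum_{k=1}^n|V_k\mathbf y|^2\le3. \tag{A.1}
$$

**Lemma A.2.** For any $\mathbf y_1,\dots,\mathbf y_M$ in the unit ball, there is a function $\pi:\{0,1\}^M\to[0,1]$ of total mass at most one with the following property. For every $V\in\mathcal V$, there are a random vector $h\in\{0,1\}^M$ and numbers $\beta_i\ge0$ such that
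$$
\frac{\ell_V(\mathbf y_i)}{39}-\beta_i\le\mathbb Eh_i\le\ell_V(\mathbf y_i)+\beta_i,\qquad\sum_i\beta_i\le Kn,\qquad\mathbb E\log\frac1{\pi(h)}\le Kn\log\Big(e+\frac Mn\Big).
$$

*Proof.* Set $b=\max\{32,\lceil M/n\rceil\}$.

**Step 1: expansion.** Let $\Sigma=I+\frac nM\sum_i\mathbf y_i\mathbf y_i^\top$. Replace $\mathbf y_i$ by $\Sigma^{-1/2}\mathbf y_i$ and $V_k$ by $V_k\Sigma^{1/2}$, which leaves the products $V_k\mathbf y_i$ unchanged. For each original matrix $W$ of the triple and the original points,
$$\|W\Sigma^{1/2}\|_F^2=\|W\|_F^2+\frac nM\sum_i\|W\mathbf y_i\|_2^2\le2n.$$
After the replacement we therefore have
$$
\|\mathbf y_i\|_2\le1,\qquad\sum_i\mathbf y_i\mathbf y_i^\top\preceq\frac MnI,\qquad\sum_k\|V_k\|_F^2\le6n .
$$

Apply Lemma A.1 to every row. This gives matrices $\Delta_{k,t}\in\mathbb R^{3\times n}$ whose three rows have $m_{k,t}$ terms in total. Set $\Delta_{k,t}=0$ and $m_{k,t}=0$ for $t\le0$. With $D_i=\sum_{k,t}|\Delta_{k,t}\mathbf y_i|^2$, we get
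$$
\sum_{k,t}4^{-t}m_{k,t}\le6n,\qquad\sum_iD_i\le\frac Mn\sum_{k,t}\|\Delta_{k,t}\|_F^2\le18M. \tag{A.2}
$$
Call $i$ *regular* if $D_i\le b$. At most $18n$ indices are not regular.

**Step 2: the message.** Choose independent random variables $T_k,\xi_k$ for $k\le n$. Here $\xi_k$ is uniform on $[0,1)$, and $\mathbb P(T_k=t)=3\cdot4^{-t}$ for integers $t\ge1$. Then
$$
\mathbb P(2^{T_k}\ge u)\le4u^{-2}\quad(u>0),\qquad\mathbb P(2^{T_k}\ge u)\ge u^{-2}\quad(u\ge1). \tag{A.3}
$$

For $j\ge0$, put $q_j=b^{j+1}$ and $B_j=q_j^{23}$. Divide $[0,1)$ into $B_j$ equal intervals, called $j$-cells. These partitions are nested. We say that a cell $Q$ *contains* $k$ if $\xi_k\in Q$. For a $j$-cell $Q$, define
$$
U_j(Q)=\sum_{k:\ \xi_k\in Q}2^{T_k}\Delta_{k,T_k-j}.
$$
Each row of $U_j(Q)$ is $2^j$ times a sum of terms $\pm\mathbf y_i^\top$. The message records the number of such terms for every level $j$, cell, row, index $i$ and sign. It determines all the $U_j(Q)$, and only finitely many of its counts are nonzero.

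Level $j$ has $6MB_j$ counts. By (A.2), their expected sum is
$$\mathbb E\sum_km_{k,T_k-j}=3\cdot4^{-j}\sum_{k,t}4^{-t}m_{k,t}\le18n4^{-j}.$$
Define the *weight* of a message as its probability when all counts are independent and a count at level $j$ equals $a\ge0$ with probability $(1-q_j^{-24})q_j^{-24a}$. The weights sum to at most one. Using $-\log(1-x)\le2x$ for $0\le x\le1/2$, our random message satisfies
$$
\mathbb E\log\frac1{\text{weight}}\le\sum_{j\ge0}\Big(\frac{12M}{q_j}+18n4^{-j}\cdot24(j+1)\log b\Big)\le Kn\log b. \tag{A.4}
$$

**Step 3: decoding.** Fix $i$. For each $j$-cell $Q$, let
$$
X_j(Q)=U_j(Q)\mathbf y_i-B_j^{-1}\sum_{Q'}U_j(Q')\mathbf y_i ,
$$
where the sum runs over all $j$-cells. Put $z_j=0$ beyond the last level with a nonzero count. Going downwards in $j$, define
$$
z_j(Q)=X_j(Q)+z_{j+1}(Q^*),
$$
where $Q^*$ is the first $(j+1)$-cell in $Q$ that maximizes $|z_{j+1}|$. Set $h_i=1$ if $\max_Q\Phi(z_0(Q))\ge4$, and $h_i=0$ otherwise.

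This map from messages to vectors $h$ does not depend on $V$. Let $\pi(h)$ be the total weight of the messages that decode to $h$. Then (A.4) gives the last assertion of the lemma.

**Step 4: a good event.** Fix a regular index $i$. For all integers $j$, put
$$
x_j(k)=2^{T_k}\Delta_{k,T_k-j}\mathbf y_i,\qquad s_j(k)=\sum_{l\ge j}x_l(k).
$$
The law of $T_k$ and Lemma A.1 give
$$
\mathbb E\sum_k|x_j(k)|^2\le3D_i\le3b\quad(j\in\mathbb Z),\qquad|s_j(k)-2^{T_k}V_k\mathbf y_i|\le2^j\quad(j\le0). \tag{A.5}
$$
For $j\ge0$, define the set of heavy indices
$$H_j=\{k:\max(|x_j(k)|,|s_{j+1}(k)|)>q_j^{-4}\}.$$
We claim that, with probability at least $1-K/b$, the following holds for all $j\ge0$ and all $j$-cells $Q$:
$$
Q\text{ contains at most one index of }H_j,\qquad\Big|X_j(Q)-\sum_{k\in H_j,\ \xi_k\in Q}x_j(k)\Big|\le\frac1{q_j}. \tag{A.6}
$$

Fix $j$, and write $q=q_j$, $B=B_j$ and $p=\lceil\log_2(3q^4)\rceil$. Since $s_{j+1}=s_{-p}-\sum_{l=-p}^jx_l$, (A.5) gives
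$$
|s_{j+1}(k)|\le2^{T_k}|V_k\mathbf y_i|+\frac{q^{-4}}3+\sum_{l=-p}^j|x_l(k)| .
$$
For $k\in H_j$, either the first term or the last sum on the right exceeds $q^{-4}/3$. Bound the first possibility by (A.1) and (A.3), and the second by Markov's inequality, Cauchy–Schwarz and (A.5). This yields
$$
\mathbb E\,\#H_j\le9q^8\big(12+3b(j+p+1)^2\big)\le Kq^{10},
$$
because $b\le q$ and $j+p+1\le K\log q$. Hence, outside an event of probability $K/q$,
$$\#H_j\le q^{11},\qquad\sum_k|x_j(k)|^2\le q^2.$$

Condition on values of the $T_k$ for which these two bounds hold. This fixes $H_j$ and the $x_j(k)$. Two heavy indices share a $j$-cell with probability at most $q^{22}/B=1/q$. The difference in (A.6) equals
$$
\sum_{k\notin H_j}\big(\mathbf 1\{\xi_k\in Q\}-B^{-1}\big)x_j(k)-B^{-1}\sum_{k\in H_j}x_j(k).
$$
The second term has norm at most $q^{12}/B\le1/(2q)$. Each coordinate of the first term is a sum of independent centered variables, with fourth moment at most
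$$B^{-1}q^{-8}q^2+3(q^2/B)^2\le2q^{-6}/B.$$
A union bound over the three coordinates and the $B$ cells shows that the first term exceeds $1/(2q)$ in norm for some cell with probability at most $96/q^2$. Summing all failure probabilities over $j$ proves the claim.

**Step 5: accuracy of the decoder.** Assume (A.6). We use the following observation.

> Suppose one member of a finite list lies within $a$ of a vector $v$, and all other members have norm at most $a$. Then any member of largest norm lies within $3a$ of $v$.

Indeed, if one of the other members has largest norm, then all members have norm at most $a$, and so $|v|\le2a$.

For a $j$-cell $Q$, let $\sigma_j(Q)$ be a vector of largest norm among the $s_j(k)$ with $\xi_k\in Q$, or zero if there are none. Put $\eta_j=\max_Q|z_j(Q)-\sigma_j(Q)|$. This vanishes for $j\ge\max_kT_k$.

Fix a $j$-cell $Q$ and put $\gamma=q_j^{-4}$. If $Q$ contains an index $k\in H_j$, set $x=x_j(k)$ and $s=s_{j+1}(k)$. Otherwise set $x=s=0$. Every index of $Q$ outside $H_j$ has $|x_j|\le\gamma$ and $|s_{j+1}|\le\gamma$. The observation therefore gives
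$$|\sigma_j(Q)-x-s|\le6\gamma.$$
It also shows that one $(j+1)$-cell $Q'\subset Q$ has $|\sigma_{j+1}(Q')-s|\le3\gamma$, while all the others have $|\sigma_{j+1}(Q')|\le\gamma$. Applying the observation to the list of the $z_{j+1}(Q')$, with $a=3\gamma+\eta_{j+1}$, gives
$$|z_{j+1}(Q^*)-s|\le9\gamma+3\eta_{j+1}.$$
Together with (A.6), these bounds yield $\eta_j\le16/q_j+3\eta_{j+1}$. Hence $\eta_0\le16/(b-3)$.

In each $0$-cell, at most one $s_0(k)$ has norm greater than $2b^{-4}$. So $\max_Q\Phi(\sigma_0(Q))$ is within $2b^{-4}$ of $\max_k\Phi(s_0(k))$. Put $Z=\max_k2^{T_k}\Phi(V_k\mathbf y_i)$. By (A.5) with $j=0$ and the homogeneity of $\Phi$,
$$
\Big|\max_Q\Phi(z_0(Q))-Z\Big|\le1+2b^{-4}+\frac{16}{b-3}<2 .
$$
Thus $\mathbf 1\{Z\ge6\}\le h_i\le\mathbf 1\{Z\ge2\}$ whenever (A.6) holds. By (A.1), (A.3) and independence,
$$
\mathbb P(Z\ge2)\le\ell_V(\mathbf y_i),\qquad\mathbb P(Z\ge6)\ge1-e^{-\ell_V(\mathbf y_i)/36}\ge\frac{\ell_V(\mathbf y_i)}{39}.
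$$
The first assertion of the lemma follows, with $\beta_i=K/b$ for regular $i$ and $\beta_i=1$ otherwise. Finally, $\sum_i\beta_i\le KM/b+18n\le Kn$. ∎

**Lemma A.3.** Let $0<\epsilon\le1/2$ and $\Gamma=n\log(e+N/n)+\log(1/\epsilon)$. With probability at least $1-\epsilon$, all $V\in\mathcal V$ satisfy
$$\mu\ell_V\le K(\mu_N\ell_V+\Gamma/N).$$

*Proof.* Draw $2N$ independent points from $\mu$, condition on them, and take $\pi$ from Lemma A.2. Using independent fair coins, send one index of each pair $\{i,N+i\}$ to a set $S$ and the other to a set $S'$. Write $h(S)$ and $\ell_V(S)$ for sums over $S$.

For fixed $h$, we have $\mathbb E\,(3/2)^{h(S')}2^{-h(S)}\le1$, since each pair contributes an expected factor of $1$ or $3/4$. Sum against $\pi$ and apply Markov's inequality. With probability at least $1-\epsilon/2$, every $h$ satisfies
$$
h(S')\log\tfrac32\le h(S)\log2+\log\frac1{\pi(h)}+\log\frac2\epsilon .
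$$
Averaging over the random vector $h$ of Lemma A.2 gives, on this event,
$$
\ell_V(S')\le K_1(\ell_V(S)+\Gamma)\quad\text{for all }V\in\mathcal V, \tag{A.7}
$$
with an absolute constant $K_1\ge12$.

Unconditionally, $S$ and $S'$ index two independent samples from $\mu$. Suppose that, given the first sample, some $V$ satisfies
$$N\mu\ell_V>2K_1(\ell_V(S)+\Gamma).$$
Then $N\mu\ell_V\ge24$, and $\ell_V(S')$ has conditional variance at most $3N\mu\ell_V$. By Chebyshev's inequality, $\ell_V(S')\ge N\mu\ell_V/2$ with conditional probability at least $1/2$, in which case (A.7) fails. Such a $V$ therefore exists with probability at most $\epsilon$. ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 3.1

*Proof of (3.1).* Let $\varsigma_1,\varsigma_2\in\{\pm1\}$ be the signs of $c_1,c_2$. Take
$$
\Phi(a)=\tfrac13\big|\varsigma_1(a_1)_++\varsigma_2(a_2)_+-a_3\big|,\qquad V=C^{-1}\big(|c_1|W_1,\ |c_2|W_2,\ A^{-1}\big).
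$$
Then $V\in\mathcal V$ and $\ell_V=\|f_\theta\|_2^2/(9C^2)$. Apply Lemma A.3 to each of the four sign patterns with failure probability $\epsilon/8$. Since
$$\operatorname{err}(\theta)\le\|A\|_2\,\mu\|f_\theta\|_2^2,\qquad\mu_N\|f_\theta\|_2^2\le\|P^{-1}\|_2^2\,\mathcal L^N_{\rm emp}(\theta),$$
inequality (3.1) holds with probability at least $1-\epsilon/2$.

*Proof of (3.2).* Consider the functions $g=\|f_\theta\|_A/(3C\|A\|_2^{1/2})$, which map the sphere into $[0,1]$. The pair $(|c_1|W_1,|c_2|W_2)/C$ ranges over the unit ball of a $2n^2$-dimensional space, normed by the larger of the two spectral norms. For fixed signs, the map from this pair to $g$ is $1$-Lipschitz into the supremum norm. The class of all $g$ thus has a $2^{-j}$-net with at most $4(3\cdot2^j)^{2n^2}$ elements.

For $j\ge1$, let $\tilde g_j$ be a nearest element to $g$ in this net. Put $g_j=(\tilde g_j-2^{-j})_+$ and $g_0=0$. Then $0\le g-g_j\le2^{1-j}$. The increments $\varphi_j=g_j^2-g_{j-1}^2$ sum to $g^2$, satisfy $|\varphi_j|\le2^{3-j}g$, and range over at most $e^{Kn^2j}$ functions.

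Let $\rho=(n^2+\log(1/\epsilon))/N$. By Bernstein's inequality and a union bound, with probability at least $1-\epsilon/2$, all $g$ and $j$ satisfy
$$
(\mu-\mu_N)\varphi_j\le K\Big(\sqrt{j\rho\,\mu\varphi_j^2}+j\rho\|\varphi_j\|_\infty\Big)\le Kj2^{-j}\big(\sqrt{\rho\,\mu g^2}+\rho\big).
$$
Summing over $j$ gives $\mu g^2\le\mu_Ng^2+K\sqrt{\rho\,\mu g^2}+K\rho$. Completing the square gives
$$\sqrt{\mu g^2}\le\sqrt{\mu_Ng^2}+K\sqrt\rho.$$
Since $\mu_N\|f_{\theta^*}\|_A^2\le\kappa\delta$, this is (3.2). ∎

### B.2. Proof of Theorem 3.2

The upper bound follows from Theorem 3.1, (2.1) and $\operatorname{err}\le9C^2\|A\|_2$.

For the lower bound, it suffices to show that $K\mathcal E/\bar a$ is at least each of
$$
\min\{C^2,\|P^{-1}\|_2^2\delta\},\qquad C^2\min\Big\{1,\frac{\log(1/\epsilon)}N\Big\},\qquad C^2\min\Big\{1,\frac{nL}N\Big\}.
$$
In each case we construct a distribution for which a $\delta$-minimizer with the required error exists with probability greater than $\epsilon$.

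**The optimization term.** We may assume $\delta>0$. Let $\mu$ be concentrated at a unit vector $\mathbf u$. Take $\mathbf v$ from Definition 2.1 and $t^2=\min\{C^2/4,\|P^{-1}\|_2^2\delta\}$. The linear map $A^{-1}+t\mathbf v\mathbf u^\top$ is a network. Its training loss is at most $\delta$ and its error is at least $\bar at^2$.

**The confidence term.** Let $\mu$ give mass $p=\min\{1/2,\log(1/\epsilon)/(4N)\}$ to a unit vector $\mathbf u$, and the remaining mass to an orthogonal unit vector. The sample misses $\mathbf u$ with probability
$$(1-p)^N\ge e^{-2pN}\ge\sqrt\epsilon>\epsilon.$$
Let $\mathbf v$ be a top unit eigenvector of $A$. On this event, $A^{-1}+\frac C2\mathbf v\mathbf u^\top$ has zero training loss and error $pC^2\|A\|_2/4$.

**The dimension term.** For bounded $n$, this term is at most a constant times the confidence term. We may therefore assume that $d=\lfloor n/3\rfloor$ exceeds a large absolute constant.

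As in lower bounds for consistent classifiers [2], we place the error on points that the sample misses. We use $d$ groups of $m$ points and one output coordinate per group. The two ReLU units of that coordinate will cancel exactly on all other groups, which allows $m$ to be exponentially large in $n$. Set
$$
m=\max\Big\{256,\Big\lfloor\min\big\{e^{d/32},\sqrt{N/d}\big\}\Big\rfloor\Big\},\qquad p=\min\Big\{\frac1{2dm},\frac{\log m}{4N}\Big\}.
$$
Then $\log m\ge L/K$. Moreover, either $m=256$ or $1/m\ge dm/N\ge d\log m/N$. In both cases,
$$
dp\ge K^{-1}\min\{1,nL/N\}. \tag{B.1}
$$

Let $J$ index the $d$ largest diagonal entries of $A$, so that $\sum_{k\in J}A_{kk}\ge d\bar a$. The subspace
$$E=\{\mathbf y:(A^{-1}\mathbf y)_k=0\text{ for all }k\in J\}$$
has dimension at least $2d$. Choose orthonormal vectors $\mathbf u_k\in E$ for $k\in J$, and a $d$-dimensional subspace $E'\subset E$ orthogonal to all of them.

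For $k\in J$ and $t\le m$, let $\mathbf z_{k,t}\in E'$ be random unit vectors whose coordinates in an orthonormal basis of $E'$ are all independent and uniform on $\{\pm d^{-1/2}\}$. Let $\mu$ give mass $p$ to each point
$$
\mathbf y_{k,t}=(\mathbf u_k+\mathbf z_{k,t})/\sqrt2,
$$
and the remaining mass to a fixed unit vector of $E'$. We generate the sample by drawing the labels of its points independently of the $\mathbf z_{k,t}$.

Let $J'$ be the set of $k\in J$ for which some label $(k,t)$ is missed. For $k\in J'$, let $t(k)$ be the first such $t$, and write $\mathbf z_k=\mathbf z_{k,t(k)}$. Each of the following statements fails with probability at most $1/8$.

1. *We have $\mathbf z_{k,t}^\top\mathbf z_{k,t'}\le1/2$ for all $k$ and all $t\ne t'$.* By Hoeffding's inequality, the failure probability is at most $dm^2e^{-d/8}$. This is below $1/8$ for large $d$.

2. *We have $\sum_{k\in J'}A_{kk}\ge d\bar a/2$.* Each label is missed with probability at least $e^{-2pN}\ge m^{-1/2}$. These events are pairwise negatively correlated, since $(1-2p)^N\le(1-p)^{2N}$. Chebyshev's inequality gives $\mathbb P(k\notin J')\le m^{-1/2}\le1/16$. Now apply Markov's inequality to $\sum_{k\in J\setminus J'}A_{kk}$.

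3. *The matrix $Z$ with rows $\mathbf z_k^\top$, $k\in J'$, has norm at most $8$.* Given the labels, its entries in the basis of $E'$ are independent random signs divided by $\sqrt d$. Take $1/4$-nets of the two unit spheres, each of size at most $9^d$. Then $\|Z\|_2\le2\max\mathbf a^\top Z\mathbf a'$ over these nets. Hoeffding's inequality bounds the failure probability by $81^de^{-8d}$.

By Fubini's theorem, we can fix the vectors $\mathbf z_{k,t}$, and hence $\mu$, so that all three statements hold with probability at least $5/8>\epsilon$ over the sample.

On this event, define $n\times n$ matrices $G_1,G_2$ as follows. For $k\in J'$, their $k$th rows are $(\mathbf z_k-\mathbf u_k/2)^\top$ and $(\mathbf z_k-\mathbf u_k)^\top$, respectively. All other rows are zero. Both matrices have norm at most $9$. With $\lambda=C/18$, the map
$$
\mathcal N(\mathbf y)=\operatorname{ReLU}\big((A^{-1}+\lambda G_1)\mathbf y\big)-\operatorname{ReLU}\big((-A^{-1}+\lambda G_2)\mathbf y\big)
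$$
is an admissible network, because $\|A^{-1}\|_2\le C/2$.

Its coordinates outside $J'$ agree with those of $A^{-1}\mathbf y$. For $k\in J'$ and $\mathbf y\in E$, the error in coordinate $k$ is
$$
\lambda\Big[\big(\mathbf z_k^\top\mathbf y-\tfrac12\mathbf u_k^\top\mathbf y\big)_+-\big(\mathbf z_k^\top\mathbf y-\mathbf u_k^\top\mathbf y\big)_+\Big].
$$
On the support of $\mu$ there are three cases.

- Outside group $k$, we have $\mathbf u_k^\top\mathbf y=0$, and the two terms cancel.
- At $\mathbf y_{k,t}$ with $t\ne t(k)$, both terms vanish by statement 1.
- At the missed point $\mathbf y_{k,t(k)}$, the error is $\lambda/(2\sqrt2)$.

The network therefore has zero training loss, while its generalization error is
$$
\frac{p\lambda^2}8\sum_{k\in J'}A_{kk}\ge\frac{\lambda^2}{16}\,\bar a\,dp .
$$
Inequality (B.1) completes the proof. ∎

### B.3. Proof of Corollary 3.3

Since $C\|A\|_2\ge1$, we have $\chi\ge1/\epsilon$. Apply (3.1) with $\epsilon/2$ in place of $\epsilon$. If the constant in the corollary is large enough, then with probability at least $1-\epsilon/2$,
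$$\operatorname{err}(\theta^*)\le\frac{\delta_3\epsilon}{2\|A\|_2}.$$
Every unit vector $\mathbf r$ satisfies $\|A^{-1}\mathbf r\|_A^2\ge1/\|A\|_2$. Given the event above, Markov's inequality therefore shows that (3.3) fails with probability at most $\epsilon/2$. ∎
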